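# ALL ADMISSIBLE REAL-TIME LINEAR ESTIMATES OF A NORMAL MEAN VECTOR

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that the $p\times1$ vector $y$ is normal with covariance matrix $I$, that its mean $\theta$ may be any point of $R^p$, and that the loss is $|\delta-\theta|^2$. Suppose also that the data come in at times $t=1,\dots,n$. The coordinate $y_j$ is observed at a given time $a_j$, and the estimate of $\theta_j$ is due at a given time $d_j$, where $a_j\le d_j\le n$. We call $\delta$ a *real-time* estimate if each $\delta_j$ depends only on the coordinates observed by time $d_j$. *Filtering* is the case $a_j=d_j=j$, and *smoothing with lag $L$* is the case $a_j=j$, $d_j=\min(j+L,p)$. For every choice of the $a_j$ and $d_j$, we find all real-time linear estimates $Gy$ that are admissible among all real-time estimates, linear or not.

For $n=1$ the answer is the theorem of Cohen [6]: $G$ must be symmetric with characteristic roots in $[0,1]$, of which at most two equal one. By that standard every filter that makes use of the past is inadmissible. But the better estimate in general needs observations that have not yet been made. Thus the theorem does not say whether a Kalman filter, recursive least squares or a moving average can be improved by someone who must meet the same deadlines.

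To describe the answer, let $H$ be symmetric with roots in $[0,1]$. At time $t$, complete the observed data to a vector $\hat y$ minimizing $\hat y'(I-H)\hat y$, and report $(H\hat y)_j$ for each $j$ that is due. We call this the *real-time version* of $H$. It is the device of extending a series by forecasts before smoothing it (see Dagum [7]). If all roots are less than one, it is the Kalman filter [12], or the corresponding smoother, for the normal prior with mean zero and covariance matrix $H(I-H)^{-1}$. Roots equal to one correspond to diffuse initial conditions (see de Jong [8]).

We prove that $Gy$ is admissible if and only if it is the real-time version of such an $H$ and
$$k_t+\tfrac12 s_t\le2\qquad\text{for every }t.$$
Here $k_t$ counts the diffuse directions that are seen in the data at time $t$ but not in the coordinates already reported. The number $s_t$ counts those diffuse directions among the reported coordinates that can also be continued to a null vector of $H$. Both conditions are checked by a backward elimination. When either fails, we construct a real-time estimate with smaller risk at every $\theta$.

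With one observation at each time, the theorem has the following consequences.

(a) If $H$ is nonsingular, its Kalman filter and its lag one smoother are admissible, however many diffuse components there are. At lag two, Stein's phenomenon can occur.

(b) The fitted values of recursive least squares, on $m$ regressors in general position with $p\ge2m$, form an admissible filter if and only if $m\le3$. With any positive lag the condition is $m\le2$.

(c) A time-invariant filter with transfer function $1-b(z)$, started from zero, is admissible for every $p$ if and only if $|b(z)|^2\le b(0)$ in the unit disk.

Earlier extensions of Cohen's theorem concern admissibility within the linear class (Rao [17], LaMotte [14]) and Hilbert spaces (Mandelbaum [15]). Manton, Krishnamurthy and Poor [16] apply James–Stein shrinkage within each step of a filter with vector observations. Greenshtein, Mansura and Ritov [9] give asymptotic empirical Bayes improvements of linear filters. The inequality in (c) is of the type found by Kalman [13] in the inverse problem of optimal control. We know of no earlier characterization of admissibility among all real-time estimates.

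Several ideas in the proof are borrowed. We use the identity of Stein [18], a finite form of the martingale representation of Clark [5], and the method of Blyth [3] with a logarithmic cutoff, as in the two-dimensional problem of James and Stein [10]. Directions that in effect count one half occur in the work of Berger [1], [2] on one coordinate of a non-normal location vector; see also Brown [4]. Our scaling is of the same kind, although here the errors are normal and the half dimensions come from degeneracy of the prior.

Section 2 contains the theorem and its consequences. Section 3 treats the linear class, weighted losses and preliminary estimates.

**2. Main results.** For a set $J$ of indices, let $R^J$ be the space of vectors vanishing off $J$. Let $y_J$ and $V_J$ be the orthogonal projections on $R^J$ of a vector $y$ and of a subspace $V$. Put
$$O_t=\{j:a_j\le t\},\qquad P_t=\{j:d_j<t\},\qquad A_t=O_t\setminus P_t,\qquad J_t=\{j:a_j=t\}.$$
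These are the observed, the previously reported, the pending and the new indices. Note that $J_t\subset A_t$.

If $M$ is symmetric and non-negative definite, written $M\ge0$, define the symmetric matrix $M[J]$ by
$$y'M[J]y=\min\{z'Mz:z_J=y_J\},$$
and put $M_t=M[O_t]$. This is a generalized Schur complement, and we use three of its elementary properties. A minimizing $z$ satisfies $Mz=M[J]y$. The minimum is zero if and only if $y_J\in(\ker M)_J$. Finally, let $J\subset J'$, let $R$ consist of the rows of $M[J']$ indexed by $J'\setminus J$, and let $D$ be the corresponding diagonal block. Completing the square gives
$$M[J']=M[J]+R'D^+R,\tag{2.1}$$
where $D^+$ is the Moore–Penrose inverse.

The real-time version of $H=I-M$ is therefore
$$(Gy)_j=y_j-(M_{d_j}y)_j,\qquad j=1,\dots,p.\tag{2.2}$$
Let $U=\ker(I-H)$ and $Z=\ker H$, and define
$$k_t=\dim U_{O_t}-\dim U_{P_t},\qquad s_t=\dim(U_{P_t}\cap Z_{P_t}).$$

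**Theorem 2.1.** *Let $y$ be $N(\theta,I)$, $\theta\in R^p$, with loss $|\delta-\theta|^2$. A real-time linear estimate $Gy$ is admissible among all real-time estimates if and only if*

(i) *it is the real-time version of a symmetric matrix $H$ with roots in $[0,1]$, and*

(ii) *$k_t+\frac12s_t\le2$ for $t=1,\dots,n$.*

*The matrix $H$ in* (i) *is unique. If either condition fails, some real-time estimate has strictly smaller risk at every $\theta$.*

**Proof.** We begin with three lemmas. The argument then falls into three parts: necessity of (i), necessity of (ii), and sufficiency.

Put $B=I-G$. We define matrices $B_n,\dots,B_1$, where $B_t$ has $p$ columns and rows indexed by $A_t$. If $d_j=t$, row $j$ of $B_t$ is row $j$ of $B$. This defines $B_n$. Given $B_t$, let $\Gamma_t$ be its $A_t\times A_t$ block, $D_t$ its $J_t\times J_t$ block, and $R_t$ its rows indexed by $J_t$. The remaining rows of $B_{t-1}$ are
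$$B_{t-1}(j,\cdot)=B_t(j,\cdot)-B_t(j,J_t)D_t^+R_t,\qquad j\in A_t\setminus J_t.\tag{2.3}$$
By downward induction, row $j$ of $B_t$ is row $j$ of $B$ plus a combination of rows of $B$ indexed outside $O_t$. Hence there are linear maps $T_t:R^{A_t}\to R^p$ with
$$(T_tw)_{O_t}=w,\qquad (T_tw)'B=w'B_t.\tag{2.4}$$

Call stage $t$ *regular* if $\Gamma_t$ is symmetric, $\Gamma_t\ge0$, and $\Gamma_tw=0$ implies $w'B_t=0$. At a regular stage $B_t(j,J_t)D_t^+D_t=B_t(j,J_t)$, so (2.3) removes the columns $J_t$. Thus, if all stages after $t$ are regular, $B_ty$ depends only on $y_{O_t}$.

**Lemma 2.1.** *Equation* (2.2) *holds for some $M\ge0$ if and only if all stages are regular. In that case $B_t$ consists of the rows $A_t$ of $M_t$, and*
$$M=\sum_{t=1}^nR_t'D_t^+R_t.\tag{2.5}$$

**Proof.** Suppose (2.2) holds. Comparing (2.1) with (2.3), we see by downward induction that $B_t$ consists of the rows $A_t$ of $M_t$. Regularity follows from $M_t\ge0$, and (2.5) follows by summing (2.1).

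Conversely, let all stages be regular, and define $M$ by (2.5). If $w\in R^{J_t}$ and $D_tw=0$, then $w'\Gamma_tw=0$, so $\Gamma_tw=0$ and $w'R_t=0$. Thus $D_tD_t^+R_t=R_t$. It follows that $R_ty$, which involves only $y_{O_t}$, can be made zero by the choice of $y_{J_t}$, whatever the earlier coordinates are. Hence $M_t=\sum_{i\le t}R_i'D_i^+R_i$. The rows $J_t$ of this matrix are $D_tD_t^+R_t=R_t$. For $j\in A_t\setminus J_t$, the symmetry of $\Gamma_t$ shows that its row $j$ is $M_{t-1}(j,\cdot)+B_t(j,J_t)D_t^+R_t$. By (2.3) and upward induction, the rows $A_t$ of $M_t$ form $B_t$. The rows with $d_j=t$ give (2.2), and the lemma is proved.

In particular, $H$ is unique.

By a *correction* we mean a smooth function $g:R^p\to R^p$, with derivatives of polynomial growth, such that $Gy+g(y)$ is a real-time estimate. Put
$$\mathcal Lg=\operatorname{div}g-g'By.$$
Let $f$ be smooth with derivatives of polynomial growth, take values in $R^{A_t}$, and depend only on $y_{O_t}$. Then $T_tf$ vanishes on $P_t$, so it is a correction, and by (2.4)
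$$\mathcal L(T_tf)=\sum_{j\in A_t}\partial f_j/\partial y_j-f'B_ty.\tag{2.6}$$

**Lemma 2.2.** *Let $g$ be a correction, not identically zero. Suppose that for some $c>0$ we have $E_\theta\mathcal Lg\le-cE_\theta|g|^2$ for all $\theta$. Then $Gy+cg$ has smaller risk than $Gy$ at every $\theta$.*

**Proof.** Stein's identity [18] states that $E_\theta\,g'(y-\theta)=E_\theta\operatorname{div}g$. So the difference of the risks is $E_\theta(2c\mathcal Lg+c^2|g|^2)\le-c^2E_\theta|g|^2<0$.

We next introduce innovations. Assume that all stages are regular, fix $t$, and write $P=P_t$. Divide the indices outside $P$ into the blocks $A_t,J_{t+1},\dots,J_n$. Give these blocks the times $t,t+1,\dots,n$ and the matrices $\Gamma_t,D_{t+1},\dots,D_n$, and choose an orthonormal basis of characteristic vectors for each matrix. To each such vector $w$ with time $i$ and root $\lambda>0$, attach the linear form $\lambda^{-1/2}w'M_iy$ and the direction $\lambda^{-1/2}T_iw$. List the forms in order of time as $e_1,\dots,e_r$, and the corresponding directions as $\omega_1,\dots,\omega_r$. Write $e=Wy$. By (2.1),
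$$y'M_iy=y'M[P]y+\sum_{\nu:\ \text{time of }\nu\ \le\ i}e_\nu^2,\qquad t\le i\le n.\tag{2.7}$$

Let $u$ be the orthogonal projection of $y$ on $\ker\Gamma_t\subset R^{A_t}$. Let $q$ be its projection on the sum of the spaces $\ker D_i\subset R^{J_i}$, $i>t$. Since $\ker\Gamma_t=U_{O_t}\cap R^{A_t}$ is the kernel of the projection of $U_{O_t}$ onto $U_P$, it has dimension $k_t$.

When the earlier coordinates are fixed, the coordinates of a block are in one-to-one affine correspondence with the innovations of that block together with its part of $u$ or $q$. Hence $(y_P,u,q,e)$ is a linear system of coordinates on $R^p$. Moreover, for $i\ge t$, knowing $y_{O_i}$ is equivalent to knowing $y_P$, $u$, and the parts of $q$ and $e$ with time at most $i$.

From now on $C$ denotes constants that depend only on $G$ and the times $a_j,d_j$.

**Lemma 2.3.** *Let the symmetric $r\times r$ matrix $S$ and the $r\times1$ vector $b$ be smooth functions of $(y_P,u)$, with derivatives of polynomial growth. Then there is a correction $g$ with*
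$$\mathcal Lg=\operatorname{tr}S-e'Se-b'e,\qquad |g|\le C(\|S\|\,|e|+|b|).$$
*It is linear if $S$ is constant and $b=0$.*

**Proof.** Take $g=\sum_\nu\varphi_\nu\omega_\nu$, where
$$\varphi_\nu=S_{\nu\nu}e_\nu+2\sum_{\mu<\nu}S_{\nu\mu}e_\mu+b_\nu.$$
If $\nu$ has time $i$, then $\varphi_\nu$ depends only on $y_{O_i}$ and $\omega_\nu$ vanishes on $P_i$. So $g$ is a correction. By (2.4), $\omega_\nu'By=e_\nu$, and $\omega_\nu$ agrees on $O_i$ with $\lambda^{-1/2}w$. Consequently, moving $y$ in the direction $\omega_\nu$ increases $e_\nu$ at unit rate and leaves $y_P$, $u$ and $e_1,\dots,e_{\nu-1}$ unchanged. Thus $\mathcal Lg=\sum_\nu(S_{\nu\nu}-\varphi_\nu e_\nu)$, which proves the lemma.

*First part: necessity of* (i). Suppose that all stages after $t$ are regular. For a square matrix $F$, take $g=T_tFB_ty$ and put $\mu=B_t\theta$. By (2.6),
$$E_\theta\mathcal Lg=\operatorname{tr}F(\Gamma_t-B_tB_t')-\mu'F\mu,$$
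while $E_\theta|g|^2$ is at most a multiple of $1+|\mu|^2$. If the trace is negative for some $F$ with $F+F'$ positive definite, Lemma 2.2 gives a better estimate.

Otherwise, by continuity, the trace is non-negative whenever $F+F'\ge0$. Skew-symmetric $F$, taken with both signs, show that $\Gamma_t$ is symmetric. The choices $F=ww'$ show that $\Gamma_t\ge B_tB_t'$. Hence stage $t$ is regular. By downward induction, either we have found a better estimate or all stages are regular. In the latter case (2.2) holds with $M\ge0$, by Lemma 2.1.

It remains to show that $M\le I$. Use the innovations for $t=1$. Then $P$ is empty and $M=W'W$. If $M$ has a root greater than one, so has $WW'$, and there is a positive definite $S$ with $\operatorname{tr}S(I-WW')<0$. The correction of Lemma 2.3 with $b=0$ satisfies
$$E_\theta\mathcal Lg=\operatorname{tr}S(I-WW')-(W\theta)'S(W\theta),$$
and $E_\theta|g|^2$ is at most a multiple of $1+|W\theta|^2$. Lemma 2.2 applies again. Thus, if (i) fails, there is a better real-time estimate, and it may be taken linear.

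*Second part: necessity of* (ii). Assume (i), fix $t$, and write $k=k_t$, $s=s_t$, $V=U_P\cap Z_P$ and $N=W'W$. By (2.7), $M=M[P]+N\le I$. Therefore $Nz=z$ if and only if $z'Mz=|z|^2$ and $z'M[P]z=0$, that is, if and only if $z\in Z$ and $z_P\in U_P$. Hence
$$(\ker(I-N))_P=V.\tag{2.8}$$

Suppose that $k+s/2>2$, so that $k+s/2\ge5/2$. Choose $z_1,\dots,z_s$ in $\ker(I-N)$ whose projections on $R^P$ form an orthonormal basis of $V$. Put
$$x_i=(z_i)_P'\,y,\qquad v=u(y)-\sum_{i=1}^sx_iu(z_i),\qquad \zeta_i=z_i'y,\qquad \eta_i=Wz_i.$$
Both $x\in R^s$ and $v\in\ker\Gamma_t$ are functions of $(y_P,u)$. On functions of $(x,v)$, differentiation in the direction $z_i$ is $\partial_i=\partial/\partial x_i$. Since $Nz_i=z_i$, we have $\zeta_i=\eta_i'e$ and $|\eta_i|=|z_i|$. Define
$$\psi=\frac1{1+|v|^2+|x|^4},\qquad h=\frac14\int_{|x|^2}^\infty\frac{d\tau}{1+|v|^2+\tau^2}.$$
Then $\nabla_xh=-\frac12x\psi$. Also $0\le h\le\frac12\psi^{1/2}$, because $1+|v|^2+\tau^2\ge\frac12\{(1+|v|^2)^{1/2}+\tau\}^2$.

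Let $\kappa=1/(2r+2)$, and let $g_1$ be the correction of Lemma 2.3 for
$$S=h\sum_i\eta_i\eta_i'+\kappa\psi I,\qquad b=-2\sum_i(\partial_ih)\eta_i.$$
Put $g=g_1-T_t(\psi v)$. Since $v\in\ker\Gamma_t$, we have $v'B_t=0$. Moving $y$ by a vector of $\ker\Gamma_t$ moves $v$ by the same vector and leaves $x$ fixed. So (2.6) and Lemma 2.3 give
$$\mathcal Lg=-\sum_i\{(\zeta_i^2-|z_i|^2)h-2\zeta_i\partial_ih\}+\kappa\psi(r-|e|^2)-\operatorname{div}_v(\psi v).\tag{2.9}$$

If $\partial_z$ denotes differentiation in the direction $z$, Stein's identity reads $E_\theta\{(z'y)f-\partial_zf\}=(z'\theta)E_\theta f$. Applying it twice, we obtain
$$E_\theta\{(\zeta_i^2-|z_i|^2)h-2\zeta_i\partial_ih+\partial_i^2h\}=(z_i'\theta)^2E_\theta h\ge0.\tag{2.10}$$
Direct differentiation gives
$$\sum_i\partial_i^2h-\operatorname{div}_v(\psi v)=-(k+\tfrac12s)\psi+2(|v|^2+|x|^4)\psi^2\le-\tfrac12\psi.\tag{2.11}$$
From (2.9)–(2.11) and the choice of $\kappa$,
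$$E_\theta\mathcal Lg\le-\kappa E_\theta\{\psi(1+|e|^2)\}.$$
On the other hand,
$$|g|^2\le C\{(h^2+\psi^2)|e|^2+(|x|^2+|v|^2)\psi^2\}\le C\psi(1+|e|^2).$$
Lemma 2.2 now gives a real-time estimate that is better at every $\theta$.

*Third part: sufficiency.* Assume (i) and (ii). Let $Gy+g(y)$ be any measurable real-time estimate whose risk nowhere exceeds that of $Gy$. We show by induction on $d_j$ that $g_j=0$ almost everywhere. So fix $t$, and suppose that $g_j=0$ for $j\in P=P_t$.

Use the innovations for this $t$, and keep the notation $k,s,V,N$. Write $y_P=x+\xi$, with $x\in V$ and $\xi$ orthogonal to $V$. By (2.8), the linear function $\xi$ vanishes on the null space of $I-N\ge0$. Hence for some $\sigma>0$,
$$\sigma|\xi|^2\le\tfrac12(|y|^2-|e|^2).$$
Let $K$ be a positive integer. For $l=1,\dots,K$ put $\alpha_l=2^{-l-1}$, and put $\epsilon=\alpha_K^2$. Define positive definite matrices $Q_l$ by
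$$y'Q_ly=(1-\alpha_l)|e|^2+\sigma|\xi|^2+\alpha_l|x|^2+\alpha_l^2|u|^2+\epsilon|q|^2.\tag{2.12}$$
The vectors $x,u,q$ are projections of $y$ on mutually orthogonal subspaces. Therefore (2.12) is at most
$$(1-\alpha_l)|e|^2+(1-\alpha_l)(|y|^2-|e|^2)+\alpha_l|y|^2=|y|^2.$$
It follows that $N(0,Q_l^{-1}-I)$ is a prior distribution. Under it, the marginal density of $y$ is proportional to
$$m_l(y)=\epsilon^{(\dim q)/2}\exp(-\tfrac12y'Q_ly),$$
where $\dim q$ is the dimension of the space over which $q$ ranges.

Let $j\notin P$ and $i=d_j$. The posterior mean of $\theta_j$ given $y_{O_i}$ is $y_j-(Q_l[O_i]y)_j$. The quadratic form of $Q_l[O_i]$ is obtained from (2.12) by deleting the parts of $e$ and $q$ with time greater than $i$. Differentiating it with respect to $y_j$, and using (2.2) and (2.7), we find that this posterior mean is $(Gy)_j+\Delta_{lj}$, where
$$\Delta_{lj}=\alpha_l(By)_j-\alpha_l^2u_j-\epsilon q_j.$$
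Put $\Delta_{lj}=0$ for $j\in P$. For $j\notin P$, (2.7) shows that $(By)_j$ is a linear function of $e$. Hence
$$|\Delta_l|\le C\alpha_l(|e|+\alpha_l|u|+\epsilon^{1/2}|q|).\tag{2.13}$$

Now integrate the risk inequality against the $l$th prior. The Bayes risk of $Gy$ is finite, so $\int|g|^2m_l<\infty$. Conditioning the $j$th cross term on $y_{O_{d_j}}$, we get
$$\int|g|^2m_l\le2\int g'\Delta_l\,m_l.\tag{2.14}$$
Let $\pi_l=K+1-l$, $\Pi_l=\sum_{i\ge l}\pi_i\ge\pi_l^2/2$, and $m=\sum_l\pi_lm_l$. Multiply (2.14) by $\pi_l$, sum, and apply the Schwarz inequality. This gives
$$\int|g|^2m\le4\int\frac{|\sum_l\pi_lm_l\Delta_l|^2}{m}\le8\sum_{l\le l'}\pi_l\pi_{l'}\int\frac{m_lm_{l'}}{m}|\Delta_l|\,|\Delta_{l'}|.\tag{2.15}$$

For $l\le l'\le i$, (2.12) and (2.13) yield
$$\frac{m_lm_{l'}}{m_i}\le\epsilon^{(\dim q)/2}\exp\{-\tfrac12(\tfrac12|e|^2+\sigma|\xi|^2+\alpha_l|x|^2+\alpha_l^2|u|^2+\epsilon|q|^2)\},$$
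$$|\Delta_l|\,|\Delta_{l'}|\le C\alpha_l\alpha_{l'}(|e|^2+\alpha_l^2|u|^2+\epsilon|q|^2).$$
Integrate the product in the coordinates $(\xi,x,u,q,e)$. The dimensions of $x$ and $u$ are $s$ and $k$, so by (ii)
$$\int\frac{m_lm_{l'}}{m_i}|\Delta_l|\,|\Delta_{l'}|\le C\alpha_l\alpha_{l'}\,\alpha_l^{-k-s/2}\le C\,2^{-(l'-l)}.\tag{2.16}$$
The Schwarz inequality also gives $1/m\le\Pi_{l'}^{-2}\sum_{i\ge l'}\pi_i/m_i$. Moreover $\pi_l\pi_{l'}/\Pi_{l'}\le2\pi_l/\pi_{l'}\le2(1+l'-l)$. Hence (2.15) and (2.16) imply
$$\int|g|^2m\le C\sum_{l\le l'}(1+l'-l)2^{-(l'-l)}\le CK.\tag{2.17}$$

Finally,
$$m\ge\tfrac12K^2\epsilon^{(\dim q)/2}\exp\{-\tfrac12(|e|^2+\sigma|\xi|^2+|x|^2+|u|^2+\epsilon|q|^2)\}.$$
If $d_j=t$, then $g_j$, written in the new coordinates, does not involve $q$. Integrating out $q$ in (2.17), we obtain
$$\int g_j^2\exp\{-\tfrac12(|e|^2+\sigma|\xi|^2+|x|^2+|u|^2)\}\,de\,d\xi\,dx\,du\le C/K.$$
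The left side does not depend on $K$, so $g_j=0$ almost everywhere. The induction is finished, and Theorem 2.1 is proved.

When $n=1$, we have $G=H$, $s_1=0$ and $k_1=\dim U$, and we recover Cohen's theorem. At the other extreme no elimination is needed.

**Theorem 2.2.** *In the filtering problem let $G$ be lower triangular. Let $b_t'$ be row $t$ of $I-G$, with diagonal element $b_{tt}$. Then* (i) *holds if and only if every $b_{tt}\ge0$, $b_t=0$ whenever $b_{tt}=0$, and*
$$M=\sum_{t:\,b_{tt}>0}b_tb_t'/b_{tt}\le I.\tag{2.18}$$
*In that case $H=I-M$, and $Gy$ is an admissible filter if and only if $s_t\le2$ at every $t$ with $b_{tt}=0$.*

**Proof.** Here $A_t=J_t=\{t\}$, $R_t=b_t'$ and $\Gamma_t=D_t=b_{tt}$. So the first assertion follows from Lemma 2.1. We have $k_t=1$ if $b_{tt}=0$, and $k_t=0$ otherwise. Thus the stated condition is (ii) at the times with $k_t=1$.

Since $P_{t+1}=O_t$, the projection of $U_{P_{t+1}}\cap Z_{P_{t+1}}$ into $U_{P_t}\cap Z_{P_t}$ has a kernel of dimension at most $k_t$. Hence $s_{t+1}\le s_t+k_t$. As $s_1=0$, the stated condition forces $s_t\le3$ for all $t$. So (ii) holds at the remaining times, and the theorem follows.

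**Corollary 2.1.** *Let $(Gy)_t=\sum_{i=0}^{t-1}\gamma_iy_{t-i}$ and $b(z)=1-\sum_{i\ge0}\gamma_iz^i$. This filter is admissible for every $p$ if and only if the series converges and $|b(z)|^2\le b(0)$ for $|z|<1$. Otherwise it is inadmissible for all large $p$.*

**Proof.** If $b(0)\le0$, Theorem 2.2 rules out, for large $p$, every case but $b\equiv0$. In that case $H=I$, all $s_t=0$, and the filter is admissible. If $b(0)>0$, the only condition is (2.18), which says $\|B\|^2\le b(0)$ in the operator norm. It is classical that the norms of the triangular Toeplitz matrices $B$ increase with $p$ to $\sup_{|z|<1}|b(z)|$, and that they are unbounded if the series does not converge in the disk. This proves the corollary.

We give three examples, all started from zero.

Exponential smoothing, $\gamma_i=\alpha(1-\alpha)^i$ with $0<\alpha\le1$, is admissible. Indeed $b(z)=(1-\alpha)(1-z)/\{1-(1-\alpha)z\}$, and on the unit circle $|1-(1-\alpha)z|^2=\alpha^2+(1-\alpha)|1-z|^2$.

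The average of the last $m\ge2$ observations is inadmissible for large $p$. Here $b=1$ at the nontrivial $m$th roots of unity, while $b(0)=1-1/m$.

The $\alpha$–$\beta$ tracking filter, in the stable range $0<\alpha<1$, $0<\beta<4-2\alpha$, has
$$b(z)=\frac{(1-\alpha)(1-z)^2}{1-(2-\alpha-\beta)z+(1-\alpha)z^2}.$$
On the unit circle the squared modulus of the denominator is $\beta^2+\{\alpha^2-\beta(2-\alpha)\}\tau+(1-\alpha)\tau^2$, where $\tau=|1-z|^2\in[0,4]$. So this filter is admissible for every $p$ exactly when $\beta\le2(2-\alpha)-4(1-\alpha)^{1/2}$. The boundary is the design curve of Kalata [11].

**Corollary 2.2.** *Let $X$ be a $p\times m$ matrix, $p\ge2m$, any $m$ rows of which are linearly independent. Estimate $\theta_j$ by its fitted value in the least squares regression on $X$ of the first $\min(j+L,p)$ observations. For $\theta$ ranging over all of $R^p$, this is admissible among estimates with lag $L$ if and only if $m\le2$, or $m=3$ and $L=0$.*

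**Proof.** Let $H$ be the projection on the column space $U$ of $X$. Then $y'M_ty$ is the residual sum of squares of the first $t$ observations, so the estimate is the real-time version of $H$. We have $k_t\le\min(m,L+1)$ and $k_t+s_t\le\dim U_{O_t}\le m$. Hence
$$2k_t+s_t\le m+\min(m,L+1).$$
At $t=m$ the rows of $X$ outside $P_t$ have rank $m$. Since $Z=U^\perp$, this gives $Z_{P_t}=R^{P_t}$. Also $U_{O_t}=R^{O_t}$. So equality holds at $t=m$, and (ii) is equivalent to $m+\min(m,L+1)\le4$. This is the assertion.

Thus a running quadratic trend is an admissible filter, although the quadratic fit to the whole series is inadmissible in Cohen's problem. A running cubic trend is inadmissible even as a filter.

**Corollary 2.3.** *Let $H$ be symmetric with roots in $(0,1]$. Its real-time versions with lags $0$ and $1$ are admissible, whatever the multiplicity of the root one. For Whittaker graduation, $H=(I+\lambda D'D)^{-1}$ with $\lambda>0$ and $D$ the matrix of $m$th differences, $m<p$, the version with lag $L$ is admissible if and only if $m\le2$ or $L\le1$.*

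**Proof.** Since $Z=\{0\}$, every $s_t=0$. Also $k_t\le L+1$. In Whittaker graduation $U$ consists of the polynomials of degree less than $m$, so the largest $k_t$ is $k_m=\min(m,L+1)$. Now apply Theorem 2.1.

**3. Concluding remarks and generalizations.** The same arguments settle some neighboring problems.

1. Condition (i) alone characterizes admissibility among real-time *linear* estimates. Necessity was shown in the first part of the proof. For sufficiency, take $t=1$ and $l=K$ in (2.13) and (2.14), neither of which used (ii). They show that the marginal expectation of $|g|^2$ is at most $C\alpha_K^2$. The marginal covariance matrix is at least $I$, so letting $K\to\infty$ forces a linear $g$ to vanish. Only two moments enter the risk of a linear estimate, and so this remark does not require normality.

2. Every real-time linear estimate is equalled or bettered by one that satisfies (i). The real-time matrices whose risk nowhere exceeds that of $G$ form a compact set. One of them minimizes the Bayes risk for the prior $N(0,I)$, and it is admissible in the linear class.

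3. Theorem 2.1 is unchanged for the loss $\sum_jw_j(\delta_j-\theta_j)^2$ with positive weights, such as discount factors. The usual argument (see Rao [17]) respects the deadlines. Let $Gy+g$ be at least as good as $Gy$ for the weights $w_j$, with $g$ not almost everywhere zero. Then adding $c\,w_jg_j/\tilde w_j$ to $(Gy)_j$ gives a better estimate for the weights $\tilde w_j$, provided $0<c<\min_j\tilde w_j/w_j$. By rescaling, independent normal errors with known unequal variances are also covered.

4. Suppose that preliminary estimates of $\theta_j$ are also required at some times $t$ with $a_j\le t<d_j$, and that their squared errors are added to the loss. A linear procedure is then admissible if and only if its final estimates satisfy (i) and (ii) and each preliminary estimate equals $y_j-(M_ty)_j$.

   For necessity, the final estimates must be admissible by themselves. Suppose a preliminary estimate is $y_j-(M_ty)_j-\varphi(y)$, with $\varphi$ linear and not zero. Add $c\varphi$ to it, and subtract $c\varphi T_t\iota_j$ from the final estimates, where $\iota_j$ is the $j$th unit vector. By (2.6) the derivative terms cancel, and the risk changes by $\{-2c+c^2(1+|T_t\iota_j|^2)\}E_\theta\varphi^2$. This is negative for small $c>0$. For sufficiency, the third part of the proof applies by induction on the time at which an estimate is due, with $(M_iy)_j$ in place of $(By)_j$ for a preliminary estimate due at time $i$.

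5. The proof uses the independence of the errors, the finiteness of $p$, and the fact that $\theta$ is unrestricted. We make no claim for serially correlated errors, for an infinite horizon, or for a mean known to lie in a subspace.
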